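\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\cR}{\mathcal{R}}

\title{Why Is a Draft Accepted?\\
A Short Proof of the Exact Certificates in Speculative Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In greedy and relaxed speculative decoding, a drafter proposes its most likely token and a target model accepts or rejects it. Sharma (2026) determined the smallest KL divergence between target and drafter at which rejection is possible, by solving a family of convex programs through their KKT conditions and comparing them by an exchange argument. We give a short proof that needs neither step. KL divergence is an integral over probability levels. At each level, either the drafted token lies above that level or no token does, and these two cases already give the exact answer. The same argument proves the exact certificate for draft trees and extends it to trees with relaxed acceptance. The two-token lower bound and the ceilings $\log 2$ and $\log(m+1)$ follow by comparing integrands.
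\end{abstract}

\section{Introduction}

An autoregressive language model spends one forward pass on each token that it generates. Speculative decoding lowers this cost by letting a cheap drafter guess several tokens, which the target model then checks together \citep{leviathan,chen}. In many implementations the check is deterministic: the drafter submits a mode of its distribution $q$, and the target, with distribution $p$, refuses it if it belongs to a rejection region $\cR$.

How small must $\KL(p\,\Vert\,q)$ be to exclude a rejection? The main theorem of \citet[Theorem~4.4]{sharma} answers this exactly. A cheapest rejected draft is obtained by averaging the probability of the best token of $\cR$ with the largest probabilities of $p$. The certificates for greedy, additive, multiplicative, top-$m$ and entropy-based acceptance are all special cases.

The original proof uses four lemmas. They split the problem into one convex program per token of $\cR$, construct an averaging level, verify the KKT conditions of each program, and compare the programs by swapping coordinates. For draft trees the four steps are carried out again, with sets of tokens in place of tokens.

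We keep only the averaging level, which appears here as the crossing point of two curves. Let $L(u)$ be the mass needed to \emph{lift} the best token of $\cR$ to probability $u$, and let $T(u)$ be the mass removed when all probabilities are \emph{trimmed} to at most $u$. For every $u$, a rejected draft either puts a token of $\cR$ above $u$ or puts no token above $u$. It therefore pays one of the two prices, and the certificate is
\[
\int_0^1 \min\{L(u),T(u)\}\,\frac{du}{u}.
\]
The only calculus needed is the integral of $1/u$.

The paper makes three contributions:
\begin{itemize}
\item We prove Sharma's exact certificate for an arbitrary rejection region, with no auxiliary programs, multipliers or exchange argument (Theorem~\ref{thm:single}). The target need not have full support.
\item We prove the tree certificate in the same way, in a form that also covers trees with relaxed acceptance (Theorem~\ref{thm:tree}).
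\item We read the general bounds off the integral. In particular, the single-token ceiling no longer requires a maximization over a polytope (Corollary~\ref{cor:upper}).
\end{itemize}

\section{Related Works}

The works below are cited for credit. None of their results is assumed in our proofs.

\paragraph{Acceptance certificates.}
The problem, the closed forms and minimizers for single tokens and greedy trees, and the bounds that we reprove are from \citet{sharma}. The two-token bound for a change of argmax also appears, with a KKT proof, in \citet[Theorem~1]{zhang}. \citet{arnal} treat a change of mode under the opposite divergence $\KL(q\,\Vert\,p)$, using exchange arguments. Systems such as Medusa combine draft trees with relaxed acceptance \citep{cai}, two features that Sharma analyzes separately.

\paragraph{Order-restricted inference.}
Once the mode of $q$ is prescribed, minimizing $\KL(p\,\Vert\,q)$ is an isotonic regression problem for a star-shaped partial order. Its solution by averaging is classical, as is the fact that one solution serves all Bregman losses \citep{barlow,robertson}. That theory could replace the KKT step of the original proof. It would still leave the candidate modes to be compared.

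\paragraph{Integral representations.}
Lemma~\ref{lem:levels} is a case of the mixture representation of Bregman losses in \citet{ehm}, whose binary version appears in \citet{schervish}. \citet{reid} use such representations to obtain regret bounds for binary classification. The closest method to ours is that of \citet{jordan}, who solve isotonic regression by optimizing each level separately, and we take this idea from them. It does not automatically extend to a union of order constraints: they show that simultaneous optimality fails for unimodal regression. The rejected drafts form such a union. Our observation is that here a two-case comparison solves each level over the whole union, and that a single draft is optimal at all levels.

\section{Preliminaries}

\subsection{Speculative Decoding}

We consider one decoding step. The target and draft distributions $p$ and $q$ live on a finite vocabulary $V$, and $p$ has a unique mode $x_0$. Ties in $q$ are resolved in favor of rejection, as in \citet{sharma}. We write $t_+=\max\{t,0\}$ and use natural logarithms. In $\KL(p\,\Vert\,q)=\sum_v p(v)\log\frac{p(v)}{q(v)}$, a term is $0$ if $p(v)=0$ and is $+\infty$ if $q(v)=0<p(v)$.

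\subsection{KL Divergence Level by Level}

For $u\in(0,1)$, define the \emph{cost of $q$ at level $u$} by
\begin{equation}\label{eq:cost}
D_u(q)\;:=\;\sum_{v:\,q(v)>u}\bigl(u-p(v)\bigr)_+\;+\sum_{v:\,q(v)\le u}\bigl(p(v)-u\bigr)_+ .
\end{equation}
Thus a token pays $|u-p(v)|$ if it crosses the level $u$ on its way from $p(v)$ to $q(v)$, and pays nothing otherwise.

\begin{lemma}[Level decomposition]\label{lem:levels}
$\displaystyle \KL(p\,\Vert\,q)=\int_0^1 D_u(q)\,\frac{du}{u}$.
\end{lemma}

\begin{proof}
Whichever of $p(v)$ and $q(v)$ is larger, the token $v$ contributes
\[
\int_{p(v)}^{q(v)}\frac{u-p(v)}{u}\,du\;=\;p(v)\log\frac{p(v)}{q(v)}+q(v)-p(v)
\]
to the integral. The differences $q(v)-p(v)$ sum to zero.
\end{proof}

\section{Single Draft Token Acceptance Criteria}

\subsection{Setup}

Let $\cR\subseteq V\setminus\{x_0\}$ be any nonempty set. A draft $q$ is \emph{rejected} if it has a mode in $\cR$, and the exact certificate is
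\[
R_p(\cR)\;:=\;\inf\{\KL(p\,\Vert\,q): q\text{ is rejected}\}.
\]
Choose $x^\ast\in\cR$ with the largest target probability, and put
\[
L(u):=\bigl(u-p(x^\ast)\bigr)_+,\qquad T(u):=\sum_{v\in V}\bigl(p(v)-u\bigr)_+ .
\]
The difference $L-T$ is continuous and strictly increasing. It is negative at $p(x^\ast)$ and positive at $p(x_0)$, so it has a unique zero $c$, which lies strictly between them. Set
\[
A:=\{x^\ast\}\cup\{v:p(v)>c\},\qquad s:=\sum_{v\in A}p(v).
\]
The equation $L(c)=T(c)$ rearranges to $c=s/|A|$. This is the equation that defines $c$ in \citet{sharma}, so $c$, $A$ and $s$ have the same meaning here as there.

\subsection{Exact Certificate for Single-Token Acceptance}

\begin{theorem}[Exact certificate]\label{thm:single}
For every nonempty $\cR\subseteq V\setminus\{x_0\}$,
\[
R_p(\cR)\;=\;\int_0^1\min\{L(u),T(u)\}\,\frac{du}{u}
\;=\;s\cdot\KL\!\left(\frac{p|_A}{s}\,\Big\Vert\,\Unif(A)\right).
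\]
The infimum is attained by the draft $q^\ast$ that equals $c$ on $A$ and $p$ elsewhere. Every draft with $\KL(p\,\Vert\,q)$ below this value is accepted.
\end{theorem}

\begin{proof}
Let $q$ have a mode $y\in\cR$, and fix a level $u$. If $q(y)>u$, the first sum in \eqref{eq:cost} contains the term $(u-p(y))_+\ge L(u)$. If $q(y)\le u$, the second sum runs over all of $V$ and equals $T(u)$. Hence
\begin{equation}\label{eq:key}
D_u(q)\;\ge\;\min\{L(u),T(u)\}.
\end{equation}

The vector $q^\ast$ is a distribution because $c|A|=s$, and it is rejected because $x^\ast$ is one of its modes. It lifts $x^\ast$ to $c$, trims every probability above $c$ to $c$, and moves nothing else. So $D_u(q^\ast)=L(u)$ for $u<c$ and $D_u(q^\ast)=T(u)$ for $u\ge c$, which is equality in \eqref{eq:key} at every level. By Lemma~\ref{lem:levels}, both $R_p(\cR)$ and the stated integral equal
\[
\KL(p\,\Vert\,q^\ast)\;=\;\sum_{v\in A}p(v)\log\frac{p(v)}{c}
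\;=\;s\sum_{v\in A}\frac{p(v)}{s}\log\frac{p(v)/s}{1/|A|}.\qedhere
\]
\end{proof}

This completes the proof of the main theorem. Nothing below is needed for it.

\begin{remark}[A check without integrals]
Once $c$ is known, the optimality of $q^\ast$ can also be checked by a change of measure, the Donsker--Varadhan device that \citet[Theorem~5.2]{sharma} applies to tree margins. Let $q$ have a mode $y\in\cR$, and let $B=\{v:p(v)>c\}$, so that $y\notin B$. Put $w=p/c$ on $B$, $w(y)=p(x^\ast)/c$, and $w=1$ elsewhere. Since $L(c)=T(c)$,
\[
\sum_v q(v)w(v)\;=\;1+\frac1c\sum_{v\in B}\bigl(p(v)-c\bigr)\bigl(q(v)-q(y)\bigr)\;\le\;1 .
\]
Gibbs' inequality for $p$ and $qw$ gives $\KL(p\,\Vert\,q)\ge\sum_v p(v)\log w(v)$. This is at least $\KL(p\,\Vert\,q^\ast)$, because $p(y)\le p(x^\ast)$ and $w(y)<1$. This check does not yield the integral formula, which we use next.
\end{remark}

\subsection{General Lower Bound}

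For $0\le b<a\le1$, call $\min\{(u-b)_+,(a-u)_+\}$ the \emph{tent over $[b,a]$}. Integrating on the two sides of its peak $(a+b)/2$ gives
\[
\int_0^1\min\{(u-b)_+,(a-u)_+\}\,\frac{du}{u}
\;=\;a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}\;=:\;G(a,b).
\]
Write $g(\gamma):=G\bigl(\frac{1+\gamma}{2},\frac{1-\gamma}{2}\bigr)$. The two-token and margin bounds of \citet[Lemma~4.5 and Theorem~4.9]{sharma} become comparisons of tents.

\begin{corollary}[Two-token and margin bounds]\label{cor:lower}
If $p(x^\ast)\le\theta<p(x_0)$, then $R_p(\cR)\ge G(p(x_0),\theta)$. Moreover, $R_p(\cR)\ge g\bigl(p(x_0)-p(x^\ast)\bigr)$.
\end{corollary}

\begin{proof}
We have $L(u)\ge(u-\theta)_+$ and $T(u)\ge(p(x_0)-u)_+$, so $\min\{L,T\}$ lies above the tent over $[\theta,p(x_0)]$. For $\theta=p(x^\ast)$, the center of this tent is at most $1/2$. Sliding the tent to the right until it is centered at $1/2$ cannot increase its integral, since the weight $1/u$ is decreasing.
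\end{proof}

\subsection{General Upper Bound}

A tent lying above $\min\{L,T\}$ gives the ceiling of \citet[Theorem~4.6]{sharma}.

\begin{corollary}[Single-token ceiling]\label{cor:upper}
$R_p(\cR)\le 2c\log2\le\frac{2}{|A|}\log2\le\log2$, and $R_p(\cR)\to\log 2$ as $p(x_0)\to1$.
\end{corollary}

\begin{proof}
The set $A$ contains $x_0$ and $x^\ast$, so $2c=2s/|A|\le2/|A|\le1$. We have $L(u)\le u$ and hence $T(c)=L(c)\le c$. The piecewise linear function $T$ has slope at most $-1$ while it is positive, so $T(u)\le(2c-u)_+$ for $u\ge c$. Thus $\min\{L,T\}$ lies below the tent over $[0,2c]$, whose integral is $G(2c,0)=2c\log2$. The limit follows from Corollary~\ref{cor:lower}, since $g(\gamma)\to\log2$ as $\gamma\to1$.
\end{proof}

\section{Tree Based Acceptance}

\subsection{Setup and Notation}

At a node of a draft tree, the drafter offers its $m$ most likely tokens, and the node fails if all of them lie in $\cR$. Fix $\cR\subseteq V\setminus\{x_0\}$ and $1\le m\le|\cR|$. With our convention on ties, $q$ is \emph{rejected} if at least $m$ tokens $v\in\cR$ satisfy
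\[
q(v)\;\ge\;\max_{z\notin\cR}q(z).
\]
Let $R_p(\cR,m)$ be the infimum of $\KL(p\,\Vert\,q)$ over these drafts. For $m=1$ this is $R_p(\cR)$. For $\cR=V\setminus\{x_0\}$ it is Sharma's greedy tree certificate $R_p^{\mathrm{tree}}(m)$.

Let $S^\ast$ consist of $m$ tokens of $\cR$ with the largest target probabilities, and put
\[
L_m(u):=\sum_{v\in S^\ast}\bigl(u-p(v)\bigr)_+,\qquad
T_\cR(u):=\sum_{v\notin\cR}\bigl(p(v)-u\bigr)_+ .
\]
Again $L_m-T_\cR$ is continuous and strictly increasing. It is negative at $0$ and positive at $p(x_0)$. Let $r$ be its zero, and in this section set
\[
A:=\{v\in S^\ast:p(v)<r\}\cup\{v\notin\cR:p(v)>r\},\qquad s:=\sum_{v\in A}p(v).
\]
The equation $L_m(r)=T_\cR(r)$ rearranges to $r=s/|A|$.

\subsection{Exact Certificate for Top-$m$ Acceptance}

\begin{theorem}[Exact tree certificate]\label{thm:tree}
For all $\cR$ and $m$ as above,
\[
R_p(\cR,m)\;=\;\int_0^1\min\{L_m(u),T_\cR(u)\}\,\frac{du}{u}
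\;=\;s\cdot\KL\!\left(\frac{p|_A}{s}\,\Big\Vert\,\Unif(A)\right).
\]
\end{theorem}

\begin{proof}
Let $q$ be rejected, and fix a level $u$. If $q\le u$ outside $\cR$, the second sum in \eqref{eq:cost} is at least $T_\cR(u)$. Otherwise at least $m$ tokens of $\cR$ have $q(v)>u$. The first sum is then at least $L_m(u)$, which is the sum of the $m$ smallest values of $(u-p(v))_+$ on $\cR$. Hence $D_u(q)\ge\min\{L_m(u),T_\cR(u)\}$.

Let $q^\ast$ equal $r$ on $A$ and $p$ elsewhere. It is a distribution because $r|A|=s$. It is rejected because $q^\ast\ge r$ on $S^\ast$ and $q^\ast\le r$ outside $\cR$. Its only moves lift tokens of $S^\ast$ to $r$ and trim tokens outside $\cR$ to $r$. So its cost is $L_m(u)$ for $u<r$ and $T_\cR(u)$ for $u\ge r$, and it meets the bound at every level. By Lemma~\ref{lem:levels}, the infimum and the integral both equal $\KL(p\,\Vert\,q^\ast)=\sum_{v\in A}p(v)\log(p(v)/r)$. Substituting $r=s/|A|$ gives the closed form.
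\end{proof}

For $\cR=V\setminus\{x_0\}$, the level $r$ solves $p(x_0)-r=\sum_{v\in S^\ast}(r-p(v))_+$, and $A=\{x_0\}\cup\{v\in S^\ast:p(v)<r\}$. This is exactly \citet[Theorem~5.1]{sharma}.

\subsection{General Upper Bound}

The ceiling of \citet[Theorem~5.3]{sharma} remains valid when acceptance is relaxed.

\begin{corollary}[Tree ceiling]
$R_p(\cR,m)\le\log(m+1)$, and $R_p(\cR,m)\to\log(m+1)$ as $p(x_0)\to1$.
\end{corollary}

\begin{proof}
For $u\in(0,1)$ we have $L_m(u)\le mu$ and $T_\cR(u)\le1-u$. Therefore
\[
R_p(\cR,m)\;\le\;\int_0^{1/(m+1)}m\,du+\int_{1/(m+1)}^1\frac{1-u}{u}\,du\;=\;\log(m+1).
\]
As $p(x_0)\to1$, we have $L_m(u)\to mu$ and $T_\cR(u)\to1-u$. The integrand in Theorem~\ref{thm:tree} is at most $m$, so bounded convergence gives the limit.
\end{proof}

\section{Conclusion}

Sharma's two exact certificates have a common explanation. At each probability level, a rejected draft must either lift rejected tokens or trim their competitors, and the averaged draft always takes the cheaper option. This comparison does not involve the weight $du/u$, so the same draft is optimal for any nonnegative weight on the levels. For example, the weight $2\,du$ gives the exact certificates for squared Euclidean distance.

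We have not revisited Sharma's criterion-specific expansions, margin-only tree bound or experiments, on which the exact certificates do not depend. Two questions seem natural. Can the sharp margin-only tree bound also be obtained by comparing integrands? Does one draft remain optimal at every level when the number of branches depends on $q$?

\end{document}
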